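# Definite descriptions and interpolation over scattered time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask over which linear flows of time every implicitly specified time instance is denoted by a tensal definite description of first-order hybrid tense logic. The *de dicto* fragment of this logic has no individual constants and binds no object variable across a temporal operator. For this fragment we prove Craig interpolation, and hence the existence of such descriptions, over the class of scattered flows and over the irrationals. The result covers monadic first-order logic of order, and neither of the two logics is determined by an elementary class of flows. We also classify the classes of linear flows that are closed under suborders and contain all finite flows. The de dicto fragment has interpolation exactly over those containing all finite powers of $\omega+\omega^*$, and the full language exactly over those containing the rationals.

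## 1 Introduction

Hybrid logic equips a modal or tense language with means of naming points: nominals, satisfaction operators and the $\downarrow$-binder. One of the best known effects of this addition concerns interpolation. The property fails in many quantified modal logics (Fine, 1979) and in the usual tense logics of linear time (Wolter, 1997). Areces, Blackburn and Marx (2001, 2003) showed that hybrid languages, propositional and first-order, have it over classes of frames definable in the bounded fragment of first-order logic. Blackburn and Marx (2003) gave a constructive proof.

Indrzejczak and Zawidzki (2024) extended this work to a first-order hybrid tense logic with predicate abstracts and two kinds of definite descriptions. Object descriptions, such as 'the king', are treated in the Russellian way. *Tensal* descriptions, such as 'the moment of the coronation', denote time instances. They present an interpolation theorem for this logic and carry it over to elementary classes of frames closed under point-generated subframes.

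Tensal descriptions invite the following question. A theory may fix a time instance relative to some vocabulary while using further symbols to do so. Is that instance denoted by a description built from the given vocabulary alone? If this is always so, we speak of the *description property*. It is a temporal relative of the existence of referring expressions in description logics (Artale et al., 2021), and it follows from interpolation.

All the positive results above concern elementary classes, whereas many natural conditions on time are not elementary. For the standard non-elementary flows the known results are negative. Linear temporal logic lacks interpolation (Maksimova, 1991), and over the natural numbers a repair requires fixed-point operators (Gheerbrant & ten Cate, 2009). Attention has therefore turned to deciding whether a particular implication has an interpolant (Kurucz, Wolter & Zakharyaschev, 2023, 2025). This is closely related to first-order separation, which is decidable over finite words, $\omega$-words and countable ordinals (Place & Zeitoun, 2016; Colcombet, van Gool & Morvan, 2022).

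In this paper we show that interpolation survives in two natural non-elementary cases: over *scattered* flows, which contain no copy of the rationals, and over the *irrationals*. It does so for the de dicto fragment, which has quantifiers and both kinds of descriptions, but no individual constants and no binding of object variables across temporal operators. For the full language it fails in both cases. To our knowledge the positive result is new even for propositional sentences. We know of no earlier example of an expressively complete propositional logic of linear time which has interpolation without being determined by an elementary class.

We also show that scattered time has a distinguished position. Consider classes of linear flows that are closed under suborders and contain all finite flows. Exactly two of their propositional logics have interpolation: that of all linear flows and that of all scattered flows.

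The proof uses the condensation method of Läuchli and Leonard (1966), developed for scattered and real time by Burgess and Gurevich (1985), Doets (1989) and Reynolds (1992). It also uses Green's relations on types of words, as do Bès and Carton (2011) and Colcombet and Sreejith (2015). The condensation method turns a structure with no *definable* dense subset into a scattered one. The difficulty is that two such structures may have an amalgam which does define a dense subset. The new step, Lemma 10, deals with this by combining the first structure's part of one interval with the second structure's part of a different interval.

Section 2 fixes the language and the tools. Section 3 proves an amalgamation theorem, from which Section 4 derives interpolation. Section 5 contains the classification, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Language and semantics

We use the language of Indrzejczak and Zawidzki (2024):

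$$\varphi ::= \bot \mid P(\eta_1,\dots,\eta_n) \mid \eta_1=\eta_2 \mid \neg\varphi \mid \varphi\wedge\varphi \mid \exists x\varphi \mid (\lambda x\varphi)(\xi) \mid \tau \mid \mathsf F\varphi \mid \mathsf P\varphi \mid @_\tau\varphi \mid {\downarrow_{\mathbf x}}\varphi .$$

Here each $\eta_l$ is an object variable or an individual constant, and $\xi$ is such a term or an object description $\iota y\varphi$. The expression $\tau$ is a nominal $\mathbf i$, a tense variable $\mathbf x$, or a tensal description $\iota\mathbf x\varphi$. Predicates of arity $0$ are called *letters*. Formulas of the last five forms are called *temporal*.

A *flow* is a non-empty strict linear order, and classes of flows are closed under isomorphism. A *model* consists of a flow, a non-empty object domain and an interpretation. Nominals denote time instances, constants denote objects rigidly, and each predicate has an extension at each instance. The operators $\mathsf F$ and $\mathsf P$ mean 'at some later instance' and 'at some earlier instance'. At an instance $t$:

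- a nominal or tense variable holds iff it denotes $t$;
- ${\downarrow_{\mathbf x}}\varphi$ holds iff $\varphi$ holds with $\mathbf x$ denoting $t$;
- $\iota\mathbf x\varphi$ holds iff $t$ is the only instance satisfying ${\downarrow_{\mathbf x}}\varphi$;
- $@_\tau\varphi$ holds iff some instance satisfies both $\tau$ and $\varphi$;
- $(\lambda x\psi)(\eta)$ holds iff the value of $\eta$ satisfies $\psi$ at $t$;
- $(\lambda x\psi)(\iota y\varphi)$ holds iff exactly one object satisfies $\varphi$ at $t$, and that object satisfies $\psi$ at $t$.

A *sentence* has no free variables. Its *vocabulary* consists of its predicates, constants and nominals. It is *true* in a model if it holds at all instances, and *valid over* a class $\mathscr K$ if it is true in all models with flows in $\mathscr K$. We put $\mathsf E\varphi:=\mathsf P\varphi\vee\varphi\vee\mathsf F\varphi$ and $\mathsf A\varphi:=\neg\mathsf E\neg\varphi$.

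Besides the *full language* we consider two fragments. A sentence is *de dicto* if it contains no individual constants and none of its temporal subformulas has a free object variable. It is *propositional* if it contains no individual constants and no object variables at all. Constants are excluded because, being rigid, they behave like variables bound outside all temporal operators.

**Example 1.** Read $K$, $B$ and $C$ as 'is king', 'is bald' and 'is being crowned'. The sentence

$$@_{\iota\mathbf x\,(\lambda xC(x))(\iota yK(y))}\,\mathsf F(\lambda xB(x))(\iota yK(y))$$

says that some time after the moment of the coronation, the king of that time is bald. It is de dicto. The sentence $(\lambda x\,\mathsf FB(x))(\iota yK(y))$, which says that the present king will be bald, is not.

A model is also a two-sorted first-order structure in which each predicate has an extra time argument. The following is well known, and we use it without mention.

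**Fact 1.** *Over flows, sentences have the same expressive power as two-sorted first-order formulas in the same vocabulary with one free time variable. Propositional sentences correspond to formulas using only the time sort.*

Indeed, the satisfaction clauses are first-order. Conversely, translate $P(\mathbf x,\bar\eta)$, $\mathbf x<\mathbf y$, $\mathbf x=\mathbf y$ and $\exists\mathbf x$ as $@_{\mathbf x}P(\bar\eta)$, $@_{\mathbf x}\mathsf F\mathbf y$, $@_{\mathbf x}\mathbf y$ and $\mathsf E{\downarrow_{\mathbf x}}$, and bind the free variable by $\downarrow$.

Let $\mathfrak L$ be one of our three languages. It has *interpolation over* $\mathscr K$ if every implication $\varphi\to\psi$ of $\mathfrak L$-sentences valid over $\mathscr K$ has an *interpolant*. This is an $\mathfrak L$-sentence $\chi$ in the common vocabulary of $\varphi$ and $\psi$ such that $\varphi\to\chi$ and $\chi\to\psi$ are valid over $\mathscr K$.

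A sentence $\theta$ *identifies* a nominal $\mathbf i$ from a vocabulary $V\not\ni\mathbf i$ if any two models over $\mathscr K$ in which $\theta$ is true, and which share their flow, domain and interpretation of $V$, agree on $\mathbf i$. The language $\mathfrak L$ has the *description property over* $\mathscr K$ if, whenever $\theta\in\mathfrak L$ identifies $\mathbf i$ from $V$, there is a tensal description $\tau\in\mathfrak L$ in the vocabulary $V$ such that $\mathsf A\theta\to@_{\mathbf i}\tau$ is valid over $\mathscr K$. The usual derivation of Beth's theorem gives:

**Lemma 1.** *If $\mathfrak L$ has interpolation over $\mathscr K$, then it has the description property over $\mathscr K$.*

*Proof.* Let $\theta$ identify $\mathbf i$ from $V$. Obtain $\theta'$ by replacing the symbols outside $V$ with fresh primed copies. Then $\mathsf A\theta\wedge\mathbf i\to(\mathsf A\theta'\to\mathbf i')$ is valid over $\mathscr K$, and so has an interpolant $\chi$ in $V$. In a model over $\mathscr K$ where $\theta$ is true, interpret each primed symbol as its original. We see that $\chi$ holds exactly at $\mathbf i$, so $\iota\mathbf x\chi$ is the required description. ⊣

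### 2.2 Flows

We write $\omega$ and $\omega^*$ for the order of the natural numbers and its reverse, and $\mathbb I$ for the order of the irrationals. The sum of copies of $L$ indexed by an order $I$ is $L\cdot I$. We put

$$Z_0=1,\qquad Z_{m+1}=Z_m\cdot(\omega+\omega^*).$$

A flow is *scattered* if it has no suborder isomorphic to $\mathbb Q$. Every $Z_m$ is scattered and has both endpoints.

A *cut* divides a flow into non-empty lower and upper parts. It is a *jump* if the lower part has a last point and the upper part has a first point. It is a *gap* if neither point exists.

A *dense partition* in a flow is a densely ordered family of at least two disjoint non-empty convex sets whose union is convex. A scattered flow has no dense partition. We call a flow *punctual* if each of its dense partitions has a one-point member. A definable version of this condition appears in Doets (1989) and Reynolds (1992). The classes of scattered and of punctual flows are denoted by $\mathscr S$ and $\mathscr P$. Both are closed under non-empty convex subsets, and $\mathscr S\subseteq\mathscr P$.

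**Lemma 2.** *The flow $\mathbb I$ is punctual.*

*Proof.* Suppose that a dense partition $\Pi$ in $\mathbb I$ has no one-point member. Each member has a rational between two of its points, so $\Pi$ is countable. Being dense, $\Pi$ has uncountably many gaps. For each gap take the real supremum $r$ of the union of the members below it. No member contains $r$, since it would be the last one below the gap or the first one above it. As $\bigcup\Pi$ is convex in $\mathbb I$, the number $r$ is rational. Different gaps give different numbers, a contradiction. ⊣

### 2.3 Words and types

For a finite set $\Sigma$ of letters, a *$\Sigma$-word* is a flow with a subset for each letter. It is a word *over* $\mathscr K$ if its flow is in $\mathscr K$. Non-empty convex subsets of words are regarded as words, and $W|\Sigma'$ denotes a reduct.

We write $W\equiv_nW'$ if the two words satisfy the same first-order sentences of quantifier rank at most $n$. The equivalence classes are *$n$-types*. They form a finite set $S_n(\Sigma)$, and each is defined by one sentence. By relativisation, 'the interval $(x,y]$ has $n$-type $s$' is a first-order property of $x,y$. We need the following standard consequences of Ehrenfeucht–Fraïssé games (see Läuchli & Leonard, 1966; Rosenstein, 1982).

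**Fact 2.**

1. *The $n$-type of a sum of words depends only on the index order and the $n$-types of the summands.*
2. *$W\cdot m\equiv_nW\cdot(m+1)$ for all $m\ge2^n$.*
3. *If the index order is dense without endpoints, and each $n$-type of a summand occurs at a dense set of indices, then the $n$-type of the sum depends only on the set of $n$-types of the summands.*

Thus $S_n(\Sigma)$ is a finite semigroup under concatenation, with operations $s^\omega$ and $s^{\omega^*}$ induced by $W\cdot\omega$ and $W\cdot\omega^*$. It is *aperiodic*: $s^m=s^{m+1}$ for large $m$.

In a semigroup, $s\le_{\mathcal J}t$ means that $s=ptq$, where $p$ or $q$ may be absent. In particular, the type of a word is $\le_{\mathcal J}$ the type of each of its convex subsets. The associated equivalence is $\mathcal J$. The equivalences $\mathcal R$ and $\mathcal L$ are obtained in the same way from $s=tq$ and $s=pt$. The relation $\mathcal L$ is preserved by right multiplication, and $\mathcal R$ by left multiplication. For the next fact see Pin (2020).

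**Fact 3.** *In a finite aperiodic semigroup:*

1. *$st\mathrel{\mathcal J}s$ implies $st\mathrel{\mathcal R}s$, and $st\mathrel{\mathcal J}t$ implies $st\mathrel{\mathcal L}t$;*
2. *if $s\mathrel{\mathcal R}t$ and $s\mathrel{\mathcal L}t$, then $s=t$;*
3. *if $e$ and $f$ are $\mathcal J$-equivalent idempotents, then $e=pq$ and $f=qp$ for some $p,q$.*

The following consequences are familiar from the algebraic theory of infinite words.

**Lemma 3.** *Let $J$ be a $\mathcal J$-class of $S_n(\Sigma)$ and let $e\in J$ be idempotent.*

1. *If $ese\in J$, then $ese=e$.*
2. *If $u,w\in J$ are idempotent and $s=u^{\omega^*}vw^\omega\in J$, then $s=e^{\omega^*}e^\omega$.*

*Proof.* Item 1 follows from Fact 3(1) and (2).

For item 2, we have $s\le_{\mathcal J}w^\omega\le_{\mathcal J}w$. Hence $w^\omega\in J$ and $s\mathrel{\mathcal L}w^\omega$. Write $e=pq$ and $w=qp$. Then $e^\omega=pw^\omega$ and $w^\omega=qe^\omega$, so $s\mathrel{\mathcal L}e^\omega$. Dually, $s\mathrel{\mathcal R}e^{\omega^*}$.

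In particular $e^{\omega^*}e=e^{\omega^*}\in J$, so $e^{\omega^*}\mathrel{\mathcal L}e$. Multiplying on the right by $e^\omega$ gives $e^{\omega^*}e^\omega\mathrel{\mathcal L}e^\omega\mathrel{\mathcal L}s$. Dually, $e^{\omega^*}e^\omega\mathrel{\mathcal R}s$, and Fact 3(2) applies. ⊣

## 3 Amalgamation

Throughout this section $\mathscr C$ is either $\mathscr S$ or $\mathscr P$. We show that two words over $\mathscr C$ which are sufficiently similar on their common letters can be merged into one word of a simple form.

### 3.1 Basic words

The *$\mathscr S$-basic* words are generated from one-point words by the operations $W+W'$, $W\cdot\omega$ and $W\cdot\omega^*$. For the *$\mathscr P$-basic* words we also allow *shuffles* $\sum_{r\in\mathbb I}W_r$. In a shuffle only finitely many different words occur, each at a dense set of indices, and $W_r$ is a one-point word for all but countably many $r$.

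**Lemma 4.**

1. *The flow of an $\mathscr S$-basic word embeds in some $Z_m$.*
2. *If the flow of a $\mathscr P$-basic word is dense and has no endpoints, then it is isomorphic to $\mathbb I$.*

*Proof.* Item 1 holds because $Z_m+Z_m$, $Z_m\cdot\omega$ and $Z_m\cdot\omega^*$ embed in $Z_{m+1}$. For item 2 we verify three properties of $\mathscr P$-basic words by induction.

(i) *Some countable set contains the endpoints, if any, and meets $[x,y]$ whenever $x<y$.* Take the union of such sets for the summands. In a shuffle, use only the summands with more than one point and those at a further countable dense set of indices.

(ii) *There are countably many gaps.* A gap of a sum lies inside a summand or comes from a cut of the index order. A cut of $\mathbb I$ lies at a rational or is adjacent to an index $r$. In the latter case it yields a gap only if $W_r$ has more than one point.

(iii) *Any points $x<y$ are separated by a jump or a gap.* For points of one summand this is the inductive hypothesis. Points of different summands of a shuffle are separated by a rational cut. For the other operations, apply the inductive hypothesis to the summand of $x$, unless $x$ is its last point. In that case the next summand either has a first point, which gives a jump, or contains two points $\le y$, to which the hypothesis applies.

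Now let the flow be dense and without endpoints. It has no jumps, so its gaps are dense. Filling them gives a complete separable dense order without endpoints, which is a copy of $\mathbb R$. The new points form a countable dense set, and by Cantor's theorem an automorphism of $\mathbb R$ maps it onto $\mathbb Q$. ⊣

### 3.2 A maximal counterexample

Fix finite sets of letters $\Sigma_1,\Sigma_2$ and a number $k$. Put $\Sigma_0=\Sigma_1\cap\Sigma_2$ and $\Sigma=\Sigma_1\cup\Sigma_2$. The index $i$ ranges over $\{1,2\}$.

The *profile* of a $\Sigma$-word $W$ is the pair of $k$-types of $W|\Sigma_1$ and $W|\Sigma_2$. A pair is *good* if it is the profile of a $\mathscr C$-basic word, and a word is good if its profile is. Good pairs are closed under the componentwise product and the two infinite powers.

For $m\ge k$, let $H_m$ consist of the pairs of $k$-types of words $A_1,A_2$ over $\mathscr C$, where $A_i$ is a $\Sigma_i$-word and $A_1|\Sigma_0\equiv_mA_2|\Sigma_0$. These finite sets decrease. Fix $n\ge k$ such that $H_m=H_n$ for all $m\ge n$.

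Our aim is to prove that every pair in $H_n$ is good. **Until the proof of Theorem 11, assume that this fails.** Choose $(s_1,s_2)\in H_n$ which is not good and is maximal among such pairs in the componentwise preorder $\le_{\mathcal J}$.

**Lemma 5.** *There is a countable $\Sigma$-word $M$ with profile $(s_1,s_2)$ such that each first-order sentence true in $M_i:=M|\Sigma_i$ is true in some $\Sigma_i$-word over $\mathscr C$.*

*Proof.* For each $m\ge n$ choose words $A_1^m,A_2^m$ witnessing $(s_1,s_2)\in H_m$. Form the ultraproducts $A_1,A_2$ of the two sequences by one non-principal ultrafilter. By Łoś's theorem, $A_i$ has $k$-type $s_i$, each sentence true in $A_i$ is true in some $A_i^m$, and the $\Sigma_0$-reducts of $A_1$ and $A_2$ are elementarily equivalent.

Robinson's joint consistency theorem says that two complete theories which agree on their common language have a common model (Chang & Keisler, 1990). Let $M$ be a countable common model of the theories of $A_1$ and $A_2$. ⊣

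For $x<y$ in $M$, let $t_i(x,y)$ be the $n$-type of $(x,y]$ in $M_i$. For an $n$-type $u$, write $\bar u$ for the $k$-type it determines and $\pi(u)$ for the $n$-type of its $\Sigma_0$-reduct. Both maps are homomorphisms, so they preserve $\le_{\mathcal J}$. Note that $\pi(t_1(x,y))=\pi(t_2(x,y))$ and $\overline{t_i(x,y)}\ge_{\mathcal J}s_i$.

The maximality of $(s_1,s_2)$ is used only in the next lemma. Its point is that the two intervals need not coincide.

**Lemma 6.** *Let $u_1=t_1(x,y)$ and $u_2=t_2(x',y')$. If $\pi(u_1)=\pi(u_2)$ and $\bar u_i>_{\mathcal J}s_i$ for at least one $i$, then $(\bar u_1,\bar u_2)$ is good.*

*Proof.* The existence of a half-open interval of type $u_i$ is expressed by a sentence true in $M_i$. By Lemma 5 and the closure of $\mathscr C$ under convex subsets, $u_i$ is the $n$-type of a word over $\mathscr C$. Hence $(\bar u_1,\bar u_2)\in H_n$. This pair lies strictly above $(s_1,s_2)$, so it is good. ⊣

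For $x\le y$ in $M$, put $x\sim y$ and $y\sim x$ if $(u,v]$ is good whenever $x\le u<v\le y$. A *region* is an interval $[x,y]$ with $x<y$ and $x\not\sim y$. Its *core* is the set of its points related to neither $x$ nor $y$.

**Lemma 7.**

1. *The relation $\sim$ is an equivalence with convex classes.*
2. *Every non-empty convex subset of a class is good.*
3. *The classes form a dense partition.*
4. *Every region includes a region whose core is not good.*

*Proof.* Item 1 follows from the closure of good pairs under products.

For item 2, let $X$ be such a subset and let $x\in X$. If the part of $X$ above $x$ has a last point, it is good by definition. If it is non-empty and has no last point, take a cofinal $\omega$-sequence in it. By Ramsey's theorem, all half-open intervals between the points of some subsequence have the same profile. So this part has profile $ab^\omega$ with $a,b$ good, and is good. The part of $X$ up to and including $x$ is treated in the same way, using $\omega^*$ or splitting off its first point. Hence $X$ is good.

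For item 3, there are at least two classes because $M$ is not good. If two classes were adjacent, every interval within their union would be good by item 2, and they would be one class.

For item 4, suppose that all regions within $[u,v]$ have good cores. Every interval $(x,y]$ with $u\le x<y\le v$ lies within a class, or is the sum of a core and at most two convex subsets of classes. So it is good, and $u\sim v$. ⊣

By item 3, every region contains an infinite increasing sequence of pairwise inequivalent points. The classes within a core are densely ordered and have no first or last member.

### 3.3 A homogeneous region

**Lemma 8.** *There are a region $\Omega$ and idempotents $g_i\in S_n(\Sigma_i)$, with $\pi(g_1)=\pi(g_2)$, such that:*

1. *every region within $\Omega$ contains points $x^0<x^1<x^2<x^3$ with $t_i(x^l,x^{l+1})=g_i$ for both $i$ and all $l<3$;*
2. *if $x<y$ lie in $\Omega$, then $t_i(x,y)\ge_{\mathcal J}g_i$, and if moreover $x\not\sim y$, then $t_i(x,y)\mathrel{\mathcal J}g_i$.*

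*Proof.* By Ramsey's theorem, every region contains four pairwise inequivalent points such that all six half-open intervals between them have the same pair $(g_1,g_2)$ of $n$-types. These types are idempotent, and $\pi(g_1)=\pi(g_2)$. Say that the region *carries* this pair.

Some pair is carried by all subregions of some region. Otherwise we could eliminate the finitely many pairs one after another by passing to subregions, and reach a region carrying none. Fix such a pair and region, take four witnessing points $x^0<x^1<x^2<x^3$ in it, and let $\Omega$ be a region within $(x^0,x^1]$.

Item 1 is clear. For item 2, the interval $(x,y]$ lies within an interval of type $g_i$. If $x\not\sim y$, it also includes one, by item 1. ⊣

An *$i$-chain* is a quadruple $x^0<x^1<x^2<x^3$ with $t_i(x^l,x^{l+1})=g_i$ for all $l<3$. This notion is definable in $M_i$ alone. Chains are *successive* if each ends before the next begins. Every region within $\Omega$ contains arbitrarily many successive $i$-chains. We now find such chains inside single classes.

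**Lemma 9.** *For every region $\Omega'\subseteq\Omega$, every $i$ and every $N$, there are $N$ successive $i$-chains lying in $\Omega'$ and within one class.*

*Proof.* Suppose not. For $x\le y$ in $\Omega'$, we then have $x\sim y$ iff $[x,y]$ does not contain $N$ successive $i$-chains. So for every region $[u,v]\subseteq\Omega'$, the classes in its core form a dense partition which is definable in $M_i$ from $u$ and $v$. A first-order sentence true in $M_i$ states that the defining formula yields a dense partition for some parameters. If $\mathscr C=\mathscr S$, this contradicts Lemma 5.

Let $\mathscr C=\mathscr P$. The absence of one-point members is also first-order, so Lemma 5 shows that each of these cores contains a one-point class. Choose a region $\Omega''\subseteq\Omega'$ for which the set $X$ of profiles of the classes in the core is minimal under inclusion. In the core of any region within $\Omega''$, exactly the profiles from $X$ occur, and each occurs densely.

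The members of $X$ are good, and one of them is the profile of a one-point word. Choose basic words with these profiles. Form their shuffle, placing the one-point word at all but countably many indices. By Fact 2(3), applied to the two reducts, this shuffle has the same profile as the core of every region within $\Omega''$. This contradicts Lemma 7(4). ⊣

Lemma 9 may supply 1-chains and 2-chains in different classes. The next lemma combines them.

**Lemma 10.** *There is a good pair $(e_1,e_2)$ of idempotents with $e_i\mathrel{\mathcal J}\bar g_i$ for both $i$.*

*Proof.* Suppose that there is no such pair. We first show that every region within $\Omega$ contains a 2-chain satisfying

$$\overline{t_1(x^1,x^2)}>_{\mathcal J}\bar g_1. \tag{1}$$

Assume that some region does not. By Lemma 8(2), the middle interval $(x^1,x^2]$ of each 2-chain in it has a profile whose components are $\mathcal J$-equivalent to $\bar g_1$ and $\bar g_2$. By Lemma 9, take $N$ successive 2-chains in this region and within one class. Let $x<y$ be the first points of two of them.

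The interval $(x,y]$ is good, and it includes the middle interval of the earlier chain. By Lemma 8(2), the components of its profile are again $\mathcal J$-equivalent to $\bar g_1$ and $\bar g_2$. For large $N$, the finite Ramsey theorem gives three first points whose three intervals have the same profile. This profile is idempotent, contrary to our supposition.

We can therefore choose 2-chains $x_j^0<x_j^1<x_j^2<x_j^3$ in $\Omega$, for $j\in\omega$, which satisfy (1) and are such that each $[x_j^3,x_{j+1}^0]$ is a region. Passing to a subsequence by Ramsey's theorem, we may assume that

$$a_1=t_1(x_j^1,x_j^2)\qquad\text{and}\qquad z_1=t_1(x_j^2,x_l^1)\quad(j<l)$$

do not depend on $j$ and $l$. Splitting $(x_0^2,x_2^1]$ at $x_1^1$ and $x_1^2$ gives $z_1a_1z_1=z_1$. By (1) we have $\bar a_1>_{\mathcal J}\bar g_1$, and by Lemma 8(2) we have $z_1\mathrel{\mathcal J}g_1$.

Put $c=\pi(g_1)=\pi(g_2)$. The $\Sigma_0$-reduct of each of the three intervals of a 2-chain has $n$-type $c$. Hence $\pi(a_1)=c$. The interval $(x_0^2,x_1^1]$ begins with the last interval of one 2-chain and ends with the first interval of the next. Hence $\pi(z_1)=csc$ for some $s$. Since $\pi(z_1)\mathrel{\mathcal J}c$, Lemma 3(1) gives $\pi(z_1)=c$.

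Exchanging the roles of 1 and 2 yields $a_2$ and $z_2$. Thus for both $i$ we have $n$-types $a_i,z_i$ of half-open intervals of $M_i$ such that

$$z_ia_iz_i=z_i,\qquad z_i\mathrel{\mathcal J}g_i,\qquad \bar a_i>_{\mathcal J}\bar g_i\ge_{\mathcal J}s_i,\qquad \pi(a_i)=\pi(z_i)=c .$$

By Lemma 6, both $(\bar z_1,\bar a_2)$ and $(\bar a_1,\bar z_2)$ are good. So is their product $(\overline{z_1a_1},\overline{a_2z_2})$. The equations $z_ia_iz_i=z_i$ show that $z_1a_1$ and $a_2z_2$ are idempotents, $\mathcal J$-equivalent to $z_1$ and $z_2$ respectively. The product is therefore a pair of the kind supposed not to exist. ⊣

We can now discharge the assumption made in Section 3.2.

**Theorem 11 (Amalgamation).** *Let $\mathscr C$ be $\mathscr S$ or $\mathscr P$. For all finite sets of letters $\Sigma_1,\Sigma_2$ and every $k$ there is $n$ with the following property. If $A_1$ is a $\Sigma_1$-word over $\mathscr C$, $A_2$ is a $\Sigma_2$-word over $\mathscr C$, and their reducts to $\Sigma_1\cap\Sigma_2$ have the same $n$-type, then some $\mathscr C$-basic word $W$ satisfies $W|\Sigma_1\equiv_kA_1$ and $W|\Sigma_2\equiv_kA_2$.*

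*Proof.* Take $n$ as in Section 3.2. If the claim fails, some pair in $H_n$ is not good, and Lemmas 5–10 apply. Let $(e_1,e_2)$ be the pair from Lemma 10, and let $[x,y]$ be any region within $\Omega$.

Its core is countable and has no first or last class. It therefore contains a $\mathbb Z$-indexed increasing sequence of pairwise inequivalent points which is unbounded in the core in both directions. By Ramsey's theorem, the $k$-type of the core in $M_i$ has the form $s=u^{\omega^*}vw^\omega$, where $u$ and $w$ are idempotent $k$-types of intervals between inequivalent points.

By Lemma 8(2), the types $u$, $w$ and $\overline{t_i(x,y)}$ belong to the $\mathcal J$-class of $\bar g_i$. So does $s$, since $\overline{t_i(x,y)}\le_{\mathcal J}s\le_{\mathcal J}u$. Lemma 3(2) gives $s=e_i^{\omega^*}e_i^\omega$.

The core thus has the good profile $(e_1,e_2)^{\omega^*}(e_1,e_2)^\omega$. This holds for every region within $\Omega$, contradicting Lemma 7(4). ⊣

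## 4 Interpolation

We begin with propositional sentences.

**Lemma 12.** *Let $\mathscr C$ be $\mathscr S$ or $\mathscr P$, let $\mathscr K\subseteq\mathscr C$, and let $\sigma$ be a first-order sentence about order which is true in all flows in $\mathscr K$. Suppose that every $\mathscr C$-basic word satisfying $\sigma$ is over $\mathscr K$. Then the propositional fragment has interpolation over $\mathscr K$.*

*Proof.* Let $\varphi\to\psi$ be valid over $\mathscr K$. Represent each nominal, and also the current instance, by a new letter. Let $\Sigma_1$ consist of the letters of $\varphi$, those for its nominals, and the one for the current instance. Define $\Sigma_2$ from $\psi$ in the same way.

Let the first-order $\Sigma_1$-sentence $\varphi_1$ say that the new letters in $\Sigma_1$ denote singletons and that $\varphi$ holds at the current instance. Define $\varphi_2$ likewise from $\neg\psi$. No word over $\mathscr K$ satisfies both.

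Let $k$ bound the quantifier ranks of $\varphi_1$, $\varphi_2$ and $\sigma$, and take $n$ from Theorem 11. Let $\chi$ be the disjunction of the sentences defining the $n$-types of the $(\Sigma_1\cap\Sigma_2)$-reducts of models of $\varphi_1$ over $\mathscr K$. Then $\varphi_1$ implies $\chi$ over $\mathscr K$.

If a word over $\mathscr K$ satisfied $\chi\wedge\varphi_2$, Theorem 11 would give a basic word satisfying $\varphi_1\wedge\varphi_2\wedge\sigma$. That word would be over $\mathscr K$, which is impossible. So $\chi$, translated back by Fact 1, is an interpolant. ⊣

De dicto sentences amount to a temporalisation of classical first-order logic in the sense of Finger and Gabbay (1992). Passing to them requires some care because all instances share one domain.

**Lemma 13.** *If the propositional fragment has interpolation over a class $\mathscr K$ of flows, then so does the de dicto fragment.*

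*Proof.* Call a de dicto sentence *static* if it has no temporal subformulas. After Russellian elimination of object descriptions, it is a classical first-order sentence about the structure at the current instance.

Every de dicto sentence is equivalent to a propositional sentence with static sentences substituted for its letters. Indeed, the truth values of its maximal temporal subformulas do not depend on object variables. We can split into cases according to these values, replace the subformulas by $\top$ or $\bot$ in each case, and repeat the procedure inside the temporal subformulas.

Let $\varphi_1\to\neg\varphi_2$ be a de dicto implication valid over $\mathscr K$. Write $\varphi_i$ as a propositional sentence $\varphi_i^\circ$ with static sentences $\alpha\in\Gamma_i$ substituted for fresh letters $p^i_\alpha$. We may assume that the finite set $\Gamma_i$ uses only predicates of $\varphi_i$, and that its members are mutually exclusive and jointly exhaustive.

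Let $\alpha$ range over $\Gamma_1$ and $\beta$ over $\Gamma_2$. By compactness and the Löwenheim–Skolem theorem, there is $m\ge1$ such that every $\alpha\wedge\beta$ with a model of size at least $m$ has a countably infinite model. For $1\le d<m$, let $\delta_d$ say that there are exactly $d$ objects. Let $\delta_m$ say that there are at least $m$.

For each unsatisfiable $\alpha\wedge\delta_d\wedge\beta$, choose a classical interpolant for $\alpha\wedge\delta_d\to\neg\beta$. Let $\Gamma_0$ consist of the satisfiable conjunctions obtained by affirming or denying each of these interpolants and each $\delta_d$. Its members use only common predicates, and:

$(*)$ if $\gamma\in\Gamma_0$ implies $\delta_d$, and $\alpha\wedge\gamma$ and $\beta\wedge\gamma$ are satisfiable, then $\alpha\wedge\delta_d\wedge\beta$ is satisfiable.

Otherwise $\gamma$ could neither affirm nor deny the corresponding interpolant.

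Take fresh letters $q_\gamma$ for $\gamma\in\Gamma_0$. Let $\varphi_i^+$ be the conjunction of $\varphi_i^\circ$ with a propositional sentence saying that:

- at each instance exactly one letter $p^i_{\alpha'}$ with $\alpha'\in\Gamma_i$ and exactly one letter $q_\gamma$ hold, and for these $\alpha'\wedge\gamma$ is satisfiable;
- all $\gamma$ such that $q_\gamma$ holds somewhere imply the same $\delta_d$.

Suppose that $\varphi_1^+\wedge\varphi_2^+$ is satisfiable over $\mathscr K$. By $(*)$, we can choose at every instance a model of the relevant $\alpha\wedge\beta$ on one fixed domain. This domain has size $d$ if $d<m$, and is countably infinite otherwise. The resulting model satisfies $\varphi_1\wedge\varphi_2$ on the same flow, which is impossible.

Hence $\varphi_1^+\to\neg\varphi_2^+$ has a propositional interpolant, containing only letters $q_\gamma$ and common nominals. Substitute $\gamma$ for each $q_\gamma$. In any model, if the fresh letters are interpreted by their static sentences, then $\varphi_i^+$ is equivalent to $\varphi_i$. So the resulting de dicto sentence is an interpolant for $\varphi_1\to\neg\varphi_2$. ⊣

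**Theorem 14 (Interpolation).** *The propositional and de dicto fragments have interpolation and the description property over each of the following:*

1. *any class of scattered flows containing all non-empty suborders of all $Z_m$, such as the class of all scattered flows;*
2. *the members of such a class that satisfy a given first-order sentence about order;*
3. *the flow $\mathbb I$ of the irrationals.*

*Proof.* In the first two cases Lemma 12 applies with $\mathscr C=\mathscr S$, by Lemma 4(1). In the third it applies with $\mathscr C=\mathscr P$ and with $\sigma$ expressing density and the absence of endpoints, by Lemmas 2 and 4(2). It remains to use Lemmas 13 and 1. ⊣

For example, item 2 covers the class of scattered flows elementarily equivalent to $\mathbb Z$. The propositional result also applies to temporal logic with Until, Since and the Stavi connectives, which is expressively complete over all flows (Gabbay, Hodkinson & Reynolds, 1994).

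The next proposition shows that the two main cases are not instances of the known theorems for elementary classes.

**Proposition 15.** *No elementary class of flows validates the same propositional sentences as $\mathscr S$, or the same as $\mathbb I$.*

*Proof.* A class of the first kind would contain arbitrarily large flows, and so, by compactness, a non-scattered one. The sentence 'there are at least two $p$-instances, and they are densely ordered' is satisfiable on that flow, but not over $\mathscr S$.

A class of the second kind would be non-empty and consist of dense flows without endpoints. It would therefore contain $\mathbb Q\cdot\mathbb Q$. Make $p$ true on a dense and codense set of the copies of $\mathbb Q$. The maximal convex sets on which $p$ is constant then form a dense partition without one-point members. This is a first-order property, and by Lemma 2 no word on $\mathbb I$ has it. ⊣

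## 5 Classification

We use two obstructions to the description property. By Lemma 1 they also refute interpolation. The first is the familiar parity argument.

Let $\varepsilon$ say that the $p$-instances form a discrete order with endpoints. That is, there are a first and a last one, each but the last has a next one, and each but the first has a previous one.

**Lemma 16.** *Let $\rho$ be a first-order sentence about words which implies $\varepsilon$ and whose models over $\mathscr K$ all have finitely many $p$-instances. Suppose that $X+Y\cdot r+X'$ is a model of $\rho$ over $\mathscr K$ for every $r\ge1$, where $Y$ has exactly one $p$-instance and the possibly empty words $X,X'$ have none. Then none of the three languages has the description property over $\mathscr K$.*

*Proof.* Let $q$ be a fresh letter, and let the propositional sentence $\theta$ say that:

- $\rho$ holds;
- $q$ holds at the first $p$-instance and alternates along consecutive $p$-instances;
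- $\mathbf i$ is the last $p$-instance if $q$ holds there, and the first $p$-instance otherwise.

Since there are finitely many $p$-instances, $\theta$ identifies $\mathbf i$ from the letters of $\rho$. Suppose that $\tau$ describes $\mathbf i$ in this vocabulary. On models with one object, $\tau$ is equivalent to a first-order formula about words. For $r\ge2$, the sentence 'the last $p$-instance satisfies $\tau$' then holds in $X+Y\cdot r+X'$ iff $r$ is odd. This contradicts Fact 2. ⊣

**Example 2.** The lemma applies to each of the flows $\omega$, $\mathbb Z$ and $\mathbb R$. For $\rho$ take $\varepsilon$ together with 'every instance later than some $p$-instance has a latest $p$-instance before it'. In particular, the de dicto fragment has interpolation over $\mathbb I$ but not over $\mathbb R$. Over $\mathscr S$ the same $\theta$ does not identify $\mathbf i$, since on $\omega+\omega^*$ the alternation of $q$ can end with either truth value.

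The second obstruction arises from quantifying into a tensal description. It adapts a standard device of abstract model theory, in which an auxiliary predicate matches two parts of a structure (see Barwise & Feferman, 1985).

**Lemma 17.** *If $\mathscr K\subseteq\mathscr P$ contains $\omega$ or $\mathbb I$, then the full language lacks the description property over $\mathscr K$.*

*Proof.* Read $B(x)$ as '$x$ is being born'. Let $\beta$ be the conjunction of '$R$ is a strict linear order of the objects' with

$$\forall x\,@_{\iota\mathbf xB(x)}\top\ \wedge\ \mathsf A\exists xB(x)\ \wedge\ \forall x\forall y\big(R(x,y)\to@_{\iota\mathbf xB(x)}\mathsf FB(y)\big).$$

If $\beta$ holds, the map sending each object to its moment of birth is an isomorphism from the current order $R$ onto the flow. Let $\delta$ say that $Q$ is a partial equivalence relation whose classes form a dense partition in the order $R$, without one-point members. Then $\beta\wedge\delta$ is unsatisfiable over $\mathscr K$. Since $\beta$ and $\delta$ share only $R$, the sentence

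$$\theta:=\neg@_{\mathbf j}\mathbf l\wedge\big((@_{\mathbf j}\beta\wedge@_{\mathbf i}\mathbf j)\vee(@_{\mathbf j}\delta\wedge@_{\mathbf i}\mathbf l)\big)$$

identifies $\mathbf i$ from $V=\{R,\mathbf j,\mathbf l\}$.

Let $L\in\mathscr K$ be $\omega$ or $\mathbb I$, and let $L'$ be $\omega+\mathbb Z\cdot\mathbb Q$ or $\mathbb Q\cdot\mathbb Q$, respectively. Then $L'$ is elementarily equivalent to $L$ and has a dense partition without one-point members.

Take two models on the flow $L$ with the same distinct values of $\mathbf j$ and $\mathbf l$, and with $R$ independent of time. In the first let the objects be ordered as $L$, and in the second as $L'$. Both expand to models of $\theta$, the first with $\mathbf i=\mathbf j$ and the second with $\mathbf i=\mathbf l$.

Their two-sorted $V$-reducts are elementarily equivalent: in the Ehrenfeucht–Fraïssé game, copy the moves in time and use $L\equiv L'$ for objects. But a description of $\mathbf i$ in $V$ would hold at $\mathbf j$ in the first model and fail there in the second. ⊣

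To apply Lemma 16 in general, we need sentences forcing a copy of $Z_m$.

**Lemma 18.** *For every $m$ there is a first-order sentence $\mu_m$ about words which is satisfiable on $Z_m$ and all of whose models embed $Z_m$.*

*Proof.* Put $\mu_0=\top$. Take fresh letters $u,v$, and let $\mu_{m+1}$ say that:

- there is a $u$-instance but no last one, and a $v$-instance but no first one;
- all $u$-instances precede all $v$-instances;
- if $x<y$ are both $u$-instances or both $v$-instances, then some closed subinterval of $[x,y)$ satisfies $\mu_m$.

Every model embeds $Z_m\cdot(\omega+\omega^*)$. Conversely, make each copy of $Z_m$ in $Z_{m+1}$ a model of $\mu_m$. Mark the first points of the copies by $u$ in the $\omega$-part and by $v$ in the $\omega^*$-part. The resulting word satisfies $\mu_{m+1}$. ⊣

**Theorem 19 (Classification).** *Let $\mathscr K$ be a class of flows which is closed under non-empty suborders and contains all finite flows.*

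1. *For the propositional fragment and for the de dicto fragment, interpolation and the description property over $\mathscr K$ each hold iff $Z_m\in\mathscr K$ for all $m$.*
2. *For the full language, each holds iff $\mathbb Q\in\mathscr K$.*

*Proof.* We distinguish three cases, using Lemma 1 throughout.

*Case 1: $\mathbb Q\in\mathscr K$.* Then $\mathscr K$ contains all countable flows. By the Löwenheim–Skolem theorem, validity over $\mathscr K$ is validity over all flows. Craig's theorem and Fact 1 give interpolation for the full language and the propositional fragment. Lemma 13 gives it for the de dicto fragment.

*Case 2: $\mathbb Q\notin\mathscr K$, but all $Z_m$ are in $\mathscr K$.* Then $\mathscr K\subseteq\mathscr S$ and $\omega\in\mathscr K$. The two fragments have both properties by Theorem 14. The full language has neither, by Lemma 17.

*Case 3: some $Z_m$ is not in $\mathscr K$.* Let $m$ be the largest number such that $Z_m\cdot r\in\mathscr K$ for all $r\ge1$. It exists because $\mathscr K$ contains all finite flows. Let $h\ge0$ be least such that $Z_{m+1}\cdot(h+1)\notin\mathscr K$. Then

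$$Z_{m+1}\cdot h+Z_m\cdot r\in\mathscr K\qquad\text{for all }r\ge1 .$$

For $h=0$ this is the choice of $m$. For $h>0$ the displayed flow is isomorphic to $Z_{m+1}\cdot h$.

Take $p$ not occurring in $\mu_{m+1}$, and let $\rho$ say that:

- $\varepsilon$ holds;
- before the first $p$-instance there are $h$ disjoint closed intervals satisfying $\mu_{m+1}$;
- for any $p$-instances $x<y$, some closed subinterval of $[x,y)$ satisfies $\mu_m$.

An infinite discrete order with endpoints embeds $\omega+\omega^*$. So a model of $\rho$ with infinitely many $p$-instances embeds $Z_{m+1}\cdot(h+1)$, and is not over $\mathscr K$.

Let $X$ consist of $h$ copies of a model of $\mu_{m+1}$ on $Z_{m+1}$, with no $p$-instances. Let $Y$ be a model of $\mu_m$ on $Z_m$ with $p$ true just at its first point, and let $X'$ be empty. Lemma 16 applies, so none of the three languages has either property. ⊣

All classes in Case 2 validate the same propositional sentences as $\mathscr S$. To see this, apply Theorem 11 with $A_1=A_2$, and then Lemma 4(1). Hence the classes covered by Theorem 19 determine exactly two propositional logics with interpolation.

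## 6 Conclusion

The earlier interpolation theorems for hybrid logic treat the whole first-order language and rely on elementary frame conditions. Over scattered flows and over the irrationals, the scope of variables becomes decisive. Every instance identified by a de dicto sentence has a de dicto description. An instance identified with the help of 'the moment of birth of $x$' may have no description in the given vocabulary at all.

Three problems remain open. First, our proof is semantic and gives no explicit bound on the rank $n$ in Theorem 11. It would be useful to have such a bound, or a tableau calculus for scattered time from which interpolants can be extracted. Second, Lemma 17 uses a temporal subformula with two free object variables. We do not know whether implications between monodic sentences, which allow only one, always have interpolants in the full language when they are valid over $\mathscr S$. Third, Theorem 19 assumes closure under suborders. The irrationals show that there are further positive cases without this assumption, and a classification for arbitrary classes of flows is still missing.
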